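# On the existence of honest adaptive credible sets for linear and nonlinear functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Bayesian credible sets can match honest adaptive confidence sets. Consider a model that is continuous in total variation over a compact parameter space, a continuous real functional, and any confidence interval for it of level $1-\delta$. For $0<\eta\le\gamma<1$ we show that some prior on the model has two properties at every parameter value. Its equal-tailed $(1-\gamma)$-credible interval, without blow-up, has coverage at least $1-\gamma-\eta$. It also lies inside the given interval with probability at least $1-8\delta/\eta$. A similar result holds for bands.

We apply this to self-similar parameters in the mildly ill-posed inverse white noise model. For every Hölder continuous, positively homogeneous functional we obtain credible intervals whose length is within a factor depending on $\eta$ of the minimax rate for known regularity. We also show that, under uniform local asymptotic normality, a uniformly efficient estimator yields priors satisfying a uniform Bernstein–von Mises theorem.

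The priors come from a fixed point argument and depend on the functional and the sample size. For equal-tailed intervals of fixed level and priors on the model, the dependence on the sample size is in general unavoidable. It can be removed in the white noise model if the credibility tends to one.

## 1 Introduction

Credible sets are routinely reported as measures of uncertainty, although in nonparametric models they need not have frequentist coverage [3, 7]. Part of the difficulty is shared by all methods: honest confidence sets cannot adapt over a full scale of regularity classes [13]. This obstruction disappears under conditions such as self-similarity [1, 8]. One would like to know whether a second obstruction, particular to Bayesian methods, then remains.

The available results suggest that it might. The likelihood selects hyper-parameters that suit the $\ell_2$-loss, whatever the quantity of interest [10]. Szabó [19] showed that the resulting empirical Bayes procedure can mislead for linear functionals, and conjectured the same for hierarchical Bayes. For self-similar parameters he obtained adaptive intervals, but only after lowering the estimated regularity by $1/2$ and multiplying the width by a large constant. Other adaptive constructions also modify the credible set or the posterior. They use a blow-up factor [18, 20], an intersection with a multiscale ball [16], or Lepski's method [22]. Each treats a particular prior and loss.

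We show that on compact models there is no second obstruction. Every confidence interval of high level contains, with high probability, an ordinary credible interval whose coverage is nominal up to a small error. The credible interval therefore inherits any upper bound on the length of the confidence interval, including adaptive and parameter-dependent bounds.

We then return to the setting of [19]. There self-similarity makes adaptation free for a large class of functionals, linear or not, and credible intervals achieve this with neither a shift nor a blow-up. Finally, for efficiently estimable functionals the credible intervals can be made asymptotically identical to the efficient confidence intervals, at all levels at once.

The idea of producing coverage by a fixed point in the space of priors is due to Müller and Norets [14]. Duanmu, Roy and Schrittesser [4] extended it to compact parameter spaces, for suitably relaxed credible regions. Those theorems concern coverage and do not bound the size of the set. Conversely, Hoffmann, Rousseau and Schmidt-Hieber [9] gave a generic prior with optimal contraction under a combinatorial condition on the model, but no honest credible sets. What is new here is that one prior controls both coverage and size, and that the same method gives the limiting shape of the posterior. Our results are existence theorems and provide no algorithm.

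Section 2 states the results. They are proved in Sections 3–6, and two auxiliary lemmas are in the Appendix.

## 2 Main results

Let $\Theta$ be a compact metric space and $\mathcal P(\Theta)$ its set of probability measures, with the weak topology. We call an observation $X$ with laws $P_\theta$ *continuous* if $\theta\mapsto P_\theta$ is continuous in total variation. For a prior $\Pi$ of full support, the posterior $\Pi(\cdot\,|X)$ is then defined almost surely under every $P_\theta$ (Lemma 4).

### 2.1 Credible sets

A *credible rule of level $1-\gamma$* assigns to each $Q\in\mathcal P(\Theta)$ a set $\mathcal C(Q)\subset\Theta$ such that $Q(\mathcal C(Q))\ge1-\gamma$ and $\{(Q,\theta):\theta\in\mathcal C(Q)\}$ is closed. We use two standard rules.

For continuous $\psi:\Theta\to\mathbb R$, the closed *equal-tailed interval* is
$$I(Q)=\{t:\ Q(\psi\le t)\ge\gamma/2,\ Q(\psi\ge t)\ge\gamma/2\}.$$

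Next let $\psi$ map $\Theta$ continuously into a separable Banach space $\mathbb B$, and let $c:\mathcal P(\Theta)\to\mathbb B$ be continuous. The *credible ball* with centre $c(Q)$ is the closed ball of radius
$$\max\{r\geq 0:\ Q(\|\psi-c(Q)\|\ge r)\ge\gamma\}.$$
The centre may be the mean of $\psi$. If $\mathbb B=C(T)$ with $T$ compact metric, the ball is a band. We may then also use the pointwise interquartile mean $c(Q)(t)=2\int_{1/4}^{3/4}F_t^{-1}(u)\,du$, where $F_t$ is the distribution function of $\psi(t)$ under $Q$. Both centres are continuous, because they are Lipschitz for the Wasserstein distance between laws of $\psi$.

The inverse images of these sets under $\psi$ are credible rules. Closedness follows from the portmanteau theorem: for a closed set $F$, the map $(Q,s)\mapsto Q\{\theta':(\theta',s)\in F\}$ is upper semicontinuous.

### 2.2 From confidence sets to credible sets

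The next theorem allows countably many observations, so that it covers several functionals or several sample sizes at once.

**Theorem 1.** *For $j$ in a countable set, let $X_j$ be a continuous observation and $\mathcal C_j$ a credible rule of level $1-\gamma_j$, with $\gamma=\sum_j\gamma_j\in(0,1)$. Let $\phi_j(x,\theta)\ge0$ be jointly measurable and lower semicontinuous in $\theta$, and suppose that for some $\delta\in(0,\infty)$*
$$\sup_{\theta\in\Theta}\sum_jE_\theta\,\phi_j(X_j,\theta)\le\delta .$$
*Then for every $\eta\in(0,\gamma]$ there is a prior $\Pi$ of full support such that, for all $\theta_0\in\Theta$,*
$$\sum_jP_{\theta_0}\big(\theta_0\notin\mathcal C_j(\Pi(\cdot\,|X_j))\big)\le\gamma+\eta, \tag{1}$$
$$\sum_jE_{\theta_0}\int\phi_j(X_j,\theta)\,\Pi(d\theta\,|X_j)\le\frac{4\gamma\delta}{\eta}. \tag{2}$$

The main example of $\phi_j$ is the indicator that $\theta$ lies outside a closed confidence set.

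**Corollary 1.** *Let $X$ be a continuous observation and $0<\eta\le\gamma<1$.*

*(i) Let $\psi:\Theta\to\mathbb R$ be continuous and let $\hat I(X)$ be a closed interval with $\inf_\theta P_\theta(\psi(\theta)\in\hat I)\ge1-\delta$. There is a prior whose equal-tailed $(1-\gamma)$-credible interval $I$ satisfies, for all $\theta_0\in\Theta$,*
$$P_{\theta_0}(\psi(\theta_0)\in I)\ge1-\gamma-\eta,\qquad P_{\theta_0}(I\subset\hat I)\ge1-8\delta/\eta .$$

*(ii) Let $\gamma\le1/2$, let $\psi:\Theta\to C(T)$ be continuous, and let $\hat\psi\pm\hat r$ be a confidence band of level $1-\delta$ with data-driven half-width $\hat r$. There is a prior whose $(1-\gamma)$-credible band around the interquartile mean has, at every $\theta_0$, coverage at least $1-\gamma-\eta$ and half-width at most $2\hat r$ with probability at least $1-8\delta/\eta$.*

To see what this means asymptotically, let $r_n(\theta)$ be any rate function. Suppose that for every $\delta$ there are confidence intervals of level $1-\delta$ whose length is at most $D_\delta r_n(\theta)$ with $P_\theta$-probability $1-\delta$, for all $\theta$. Taking $\delta$ of order $\eta^2$ gives credible intervals of coverage $1-\gamma-\eta$ and length at most $D'_\eta r_n(\theta)$ with probability $1-\eta$. Letting $\eta\to0$ slowly gives asymptotic coverage at least $1-\gamma$, at the price of an arbitrarily slowly diverging factor. We do not know whether $\eta=0$ is compatible with a bound on the size.

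### 2.3 Self-similarity

We now take the model of [19, 20],
$$X_i=\kappa_i\theta_i+n^{-1/2}Z_i,\qquad C_0^{-1}i^{-p}\le\kappa_i\le C_0\,i^{-p},\qquad i=1,2,\dots,$$
with $p\ge0$ and independent standard normal $Z_i$. Fix $M,\varepsilon,N_0>0$, $\rho\ge2$ and $0<\beta_{\min}\le\beta_{\max}$, and put
$$\Theta^\beta(M)=\{\theta:\theta_i^2\le Mi^{-1-2\beta}\ \forall i\},$$
$$\Theta_s^\beta(M)=\Big\{\theta\in\Theta^\beta(M):\sum_{N\le i\le\rho N}\theta_i^2\ge\varepsilon MN^{-2\beta}\ \ \forall N\ge N_0\Big\}.$$
Let $\Theta_s(M)$ be the union of the sets $\Theta^\beta_s(M)$ over $\beta\in[\beta_{\min},\beta_{\max}]$, assumed nonempty. It is a closed subset of the $\ell_2$-compact set $\Theta^{\beta_{\min}}(M)$, and the observation is continuous on it.

We consider maps $\psi$ from the cone generated by $\Theta^{\beta_{\min}}(M)$ into $\mathbb B$ that satisfy the following condition.

**(H)** The map $\psi$ is not identically zero and is Hölder continuous on $\Theta^{\beta_{\min}}(M)$ for the $\ell_2$-distance. For some $m>0$ it satisfies $\psi(t\theta)=t^m\psi(\theta)$ for all $t>0$.

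Our benchmark is the minimax accuracy when $\beta$ is known,
$$W_n(\beta,\delta)=\inf\Big\{r:\ \exists\,\hat\psi\ \text{ with }\sup_{\theta\in\Theta^\beta(M)}P_\theta(\|\hat\psi-\psi(\theta)\|>r)\le\delta\Big\},$$
where estimators may be randomized. We write $W_n(\beta)=W_n(\beta,1/4)$. By Markov's inequality, $W_n(\beta)$ is at most four times the minimax expected error.

**Theorem 2.** *Let $\psi$ satisfy (H) and let $\gamma\in(0,1)$. There are constants $D$ and $n_0$ such that the following hold for $n\ge n_0$, all $\beta\in[\beta_{\min},\beta_{\max}]$ and all $\theta_0\in\Theta_s^\beta(M)$. The priors are supported on $\Theta_s(M)$ and do not depend on $\beta$ or $\theta_0$.*

*(i) Let $\mathbb B=\mathbb R$ and $\eta\in[1/n,\gamma]$. There is a prior $\Pi_n$ whose equal-tailed $(1-\gamma)$-credible interval $I_n$ satisfies*
$$P_{\theta_0}(\psi(\theta_0)\in I_n)\ge1-\gamma-\eta,\qquad P_{\theta_0}\big(|I_n|\le D\log^{m/2}(e/\eta)\,W_n(\beta)\big)\ge1-\eta .$$
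*The same posterior is rate optimal for the full parameter:*
$$E_{\theta_0}\Pi_n\big(\|\theta-\theta_0\|_2>Dn^{-\beta/(1+2\beta+2p)}\,\big|X\big)\le2/n .$$

*(ii) For general $\mathbb B$, there is a prior $\Pi_n$ whose $(1-\gamma)$-credible ball around the posterior mean has coverage at least $1-\gamma-1/n$. Its radius is at most $DW_n(\beta,n^{-6})$ with probability at least $1-D/n^2$.*

*(iii) There is a single prior $\Pi$, not depending on $n$, whose balls $B_n$ of credibility $1-\gamma/(4n^2)$ around the posterior mean obey the radius bound in (ii) and satisfy*
$$\sum_{n\ge1}P_{\theta_0}(\psi(\theta_0)\notin B_n)\le\gamma .$$

Here are some examples; the rates are checked in Section 4.3.

- **Linear functionals.** Let $\psi(\theta)=\sum l_i\theta_i$ with $|l_i|\le Ri^{-1/2-q}$ and $-\beta_{\min}<q<p$. Then $W_n(\beta)\lesssim n^{-(\beta+q)/(2\beta+2p)}$, the rate of [19]. By (i), one posterior is optimal for both the functional and the full parameter. The conflict between the two noted in [10, 19] therefore depends on the choice of priors.

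- **The quadratic functional.** For $\psi(\theta)=\|\theta\|_2^2$ we have $W_n(\beta)\lesssim n^{-4\beta/(1+4\beta+4p)}\vee n^{-1/2}$. Without self-similarity, adaptation in mean squared error costs a logarithmic factor in the irregular range [5].

- **Other nonlinear functionals.** Let $\beta_{\min}>1/2$ and let $f_\theta$ have coefficients $\theta$ in the sine-cosine basis. Then $\max_tf_\theta(t)$, the norms $\|f_\theta\|_{L_r}$ and the integrals $\int f_\theta^k$ satisfy (H). Theorem 2 applies without the need to compute their minimax rates.

- **Balls and bands.** For $\psi(\theta)=\theta\in\ell_2$ we have $W_n(\beta,n^{-6})\lesssim n^{-\beta/(1+2\beta+2p)}$. For $\psi(\theta)=f_\theta\in C[0,1]$ and $\beta_{\min}>1/2$ we have $W_n(\beta,n^{-6})\lesssim(\log n/n)^{(\beta-1/2)/(2\beta+2p)}$. Both are minimax rates, so (ii) and (iii) lose only a constant.

For small $\varepsilon$ the logarithm in the last rate is necessary even over $\Theta^\beta_s(M)$. The log-free width stated in Corollary 1 of [19] is thus attainable at each point, but not with simultaneous coverage.

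### 2.4 Efficiently estimable functionals

Corollary 1 compares a credible interval with a confidence interval of higher level, which may cost a constant factor in length. In regular problems this loss can be avoided.

Consider any sequence of experiments $(P^n_\theta:\theta\in\bar\Theta)$, a functional $\psi:\bar\Theta\to\mathbb R$ and a subset $\Theta\subset\bar\Theta$. No topology on $\Theta$ is needed here. For statistics $\hat\psi_n$ and $\hat s_n>0$, put $\Delta_{n,\theta}=(\hat\psi_n-\psi(\theta))/\hat s_n$.

**(E)** There are points $\theta_{n,h}\in\bar\Theta$ such that for each fixed $h\in\mathbb R$, under $P_\theta^n$ and uniformly in $\theta\in\Theta$,
$$\Delta_{n,\theta}\rightsquigarrow N(0,1),\qquad \log\frac{dP^n_{\theta_{n,h}}}{dP^n_\theta}=h\Delta_{n,\theta}-\frac{h^2}2+o_P(1),\qquad \frac{\psi(\theta_{n,h})-\psi(\theta)}{\hat s_n}=h+o_P(1).$$

This is local asymptotic normality along a least favourable path, together with uniform efficiency of $\hat\psi_n$. Let $d$ be the bounded Lipschitz distance, that is, the supremum over 1-Lipschitz functions bounded by 1.

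**Theorem 3.** *Assume (E), and that $\{P_\theta^n:\theta\in\Theta\}$ is totally bounded in total variation for each $n$. Then there are finitely supported priors $\Pi_n$ on $\bar\Theta$ such that*
$$\sup_{\theta_0\in\Theta}E_{\theta_0}\,d\Big(\Pi_n\Big(\frac{\psi-\hat\psi_n}{\hat s_n}\in\cdot\,\Big|X\Big),\,N(0,1)\Big)\to0 .$$
*Consequently, for every $\gamma$ the equal-tailed interval has endpoints $\hat\psi_n\pm(\zeta_{\gamma/2}+o_P(1))\hat s_n$, where $\zeta_{\gamma/2}$ is the upper $\gamma/2$-quantile of $N(0,1)$. Its coverage tends to $1-\gamma$ uniformly on $\Theta$.*

For natural priors such a theorem can fail even when efficient estimators exist [17], and the known sufficient conditions restrict the prior [2]. Condition (E) does not involve a prior. In the model of Section 2.3 it holds for $\|\theta\|_2^2$ on $\Theta_s(M)$ whenever $\beta_{\min}>p+1/4$; see Section 5.

### 2.5 Negative results

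The prior in Theorem 2(i) depends on $n$. For priors on the model this cannot be avoided, for a reason akin to Lindley's paradox [12].

**Proposition 1.** *In the model of Section 2.3 let $\varepsilon\le2^{-3-2\beta_{\max}}$. Let $L\theta=\sum l_i\theta_i$ with $0<|l_i|\le Ri^{-1/2-q}$ and $q>-\beta_{\min}$. For any fixed prior on $\Theta_s(M)$ and any $\gamma\in(0,1)$, the equal-tailed $(1-\gamma)$-credible interval $I_n$ satisfies*
$$\inf_{\theta_0\in\Theta_s(M)}P_{\theta_0}(L\theta_0\in I_n)\to0 .$$

## 3 Proof of Theorem 1

Fix a prior $\Pi_0$ of full support. Define $s\in(0,1)$ by $1-s=(\gamma+\eta/2)/(\gamma+\eta)$. For $\mu\in\mathcal P(\Theta)$ put $\Pi_\mu=(1-s)\mu+s\Pi_0$ and
$$a_j(\mu,\theta)=P_\theta\big(\theta\notin\mathcal C_j(\Pi_\mu(\cdot\,|X_j))\big),\qquad b_j(\mu,\theta)=E_\theta\int\phi_j(X_j,\theta')\,\Pi_\mu(d\theta'|X_j).$$
We combine the two requirements in the function
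$$f(\mu,\theta)=\sum_ja_j(\mu,\theta)+\frac{\eta}{2\delta}\sum_jb_j(\mu,\theta).$$

*Averages.* Draw $\theta$ from $\Pi_\mu$ and then $X_j$ from its law under $\theta$. Given $X_j$, the parameter is distributed according to the posterior. Conditioning on $X_j$ gives
$$\int a_j(\mu,\theta)\,d\Pi_\mu(\theta)=E\,\Pi_\mu\big(\mathcal C_j(\Pi_\mu(\cdot\,|X_j))^c\,\big|X_j\big)\le\gamma_j,$$
$$\sum_j\int b_j(\mu,\theta)\,d\Pi_\mu(\theta)=\sum_j\int E_\theta\,\phi_j(X_j,\theta)\,d\Pi_\mu(\theta)\le\delta .$$
Since $f\ge0$ and $(1-s)\mu\le\Pi_\mu$, every $\mu$ satisfies
$$\int f(\mu,\theta)\,d\mu(\theta)\le\frac{\gamma+\eta/2}{1-s}=\gamma+\eta .$$

*Semicontinuity.* Fix $\theta$ and $j$, and let $\mu_k\to\mu$. By Lemma 4, every subsequence has a further subsequence along which the posteriors converge weakly, almost surely under $\theta$.

The map $Q\mapsto1\{\theta\notin\mathcal C_j(Q)\}$ is lower semicontinuous, because the rule has a closed graph. The map $Q\mapsto\int\phi_j(x,\cdot)\,dQ$ is lower semicontinuous by the portmanteau theorem. By Fatou's lemma, $a_j(\cdot,\theta)$ and $b_j(\cdot,\theta)$ are lower semicontinuous, and hence so is $f(\cdot,\theta)$.

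*Conclusion.* Lemma 3 gives a $\mu$ with $f(\mu,\theta_0)\le\gamma+\eta$ for all $\theta_0$. Both sums in $f$ are nonnegative. Hence (1) holds for $\Pi=\Pi_\mu$, and
$$\sum_jb_j(\mu,\theta_0)\le\frac{2\delta(\gamma+\eta)}{\eta}\le\frac{4\gamma\delta}{\eta},$$
which is (2). ∎

**Proof of Corollary 1.** Apply Theorem 1 with one observation, taking for $\phi(x,\theta)$ the indicator that $\psi(\theta)$ lies outside the confidence set. Coverage follows from (1). By (2) and Markov's inequality, with probability at least $1-8\delta/\eta$ the posterior mass outside the confidence set is less than $\gamma/2$. We work on this event.

In case (i), a point $t$ to the left of $\hat I$ has $\Pi(\psi\le t\,|X)<\gamma/2$, so $t\notin I$. The right side is symmetric.

In case (ii) we have $\gamma/2\le1/4$. So for every $t$, the posterior quantiles of $\psi(t)$ of orders between $1/4$ and $3/4$ lie in $\hat\psi(t)\pm\hat r$. Thus the centre $c$ satisfies $\|c-\hat\psi\|\le\hat r$. It follows that $\Pi(\|\psi-c\|>2\hat r\,|X)<\gamma$, and the half-width is at most $2\hat r$. ∎

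## 4 Proof of Theorem 2

Constants $C,c,K$ do not depend on $n,\beta,\theta,\delta$ or $\eta$. We allow non-integer $n$ in the notation $W_n$. We also use auxiliary randomization. It is independent of $X$ and its law is free of $\theta$, so adding it to the observation leaves the posterior unchanged.

### 4.1 Adaptive confidence sets

**Lemma 1.** *For large $n$, all $\beta\in[\beta_{\min},\beta_{\max}]$ and all $\delta\le1/4$:*

*(a) $W_{n/t^2}(\beta,\delta)\le t^mW_n(\beta,\delta)$ for $t\ge1$;*

*(b) $W_n(\beta,\delta)\ge cn^{-1/2}$;*

*(c) $W_n(\beta,\delta)\le C\log^{m/2}(1/\delta)\,W_n(\beta)$;*

*(d) for fixed $K$, if $\beta_{\min}\vee(\beta-K/\log n)\le b\le\beta$, then $W_n(b,\delta)\le CW_n(\beta,\delta)$.*

*Proof.* (a) If $X$ has noise level $t/\sqrt n$, then $X/t$ has noise level $1/\sqrt n$ and parameter $\theta/t\in\Theta^\beta(M)$. Use the estimator $t^m\hat\psi(X/t)$.

(b) By continuity and homogeneity, there is a finitely supported $\theta^*\in\Theta^{\beta_{\max}}(M)$ with $\psi(\theta^*)\ne0$. For small $c'$, the laws under $\theta^*$ and $(1-c'/\sqrt n)\theta^*$ have total variation distance below $1/2$. The two values of $\psi$ differ by at least a multiple of $n^{-1/2}$.

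(c) We use the median trick of [15]. Let $Z^{(1)},\dots,Z^{(k)}$ be fresh noise sequences with average $\bar Z$. The sequences $X+\sqrt{k/n}\,(Z^{(i)}-\bar Z)$ are independent observations with noise variance $k/n$.

Take $r>W_{n/k}(\beta)$ and compute from each sequence an estimator that is within $r$ of $\psi(\theta)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are this close with probability at least $1-e^{-k/8}$. On that event some estimator is within $2r$ of more than half of the estimators, and any such estimator is within $3r$ of $\psi(\theta)$. Now take $k=\lceil8\log(1/\delta)\rceil$ and use (a).

(d) Let $\theta^N$ be $\theta$ with the coordinates beyond $N$ set to zero. By Hölder continuity we can fix $a$ such that $N=\lceil n^a\rceil$ gives $\|\psi(\theta)-\psi(\theta^N)\|\le1/n$ on $\Theta^{\beta_{\min}}(M)$.

If $\theta\in\Theta^b(M)$, then $\theta^N/t\in\Theta^\beta(M)$ for $t=N^{K/\log n}$, and $1\le t\le C$. From $X$ we can simulate an observation with parameter $\theta^N/t$ and noise level $1/\sqrt n$: discard the coordinates beyond $N$, divide by $t$, and add noise. By homogeneity,
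$$W_n(b,\delta)\le t^mW_n(\beta,\delta)+1/n .$$
The last term is absorbed by (b). ∎

The estimation of the regularity in the next lemma follows the idea of [1, 8, 20].

**Lemma 2.** *For large $n$ and every $\delta\le1/4$ there are statistics $\hat\psi$ and $\hat r$ such that, for all $\beta\in[\beta_{\min},\beta_{\max}]$ and $\theta\in\Theta_s^\beta(M)$,*
$$P_\theta\big(\|\hat\psi-\psi(\theta)\|\le\hat r\le CW_n(\beta,\delta)\big)\ge1-\delta-e^{-c\sqrt n}.$$

*Proof.* Let $Z'$ be a fresh noise sequence. Then $X^\pm=X\pm Z'/\sqrt n$ are independent observations with noise variance $2/n$. Put $N=\lceil n^{1/(2+4\beta_{\max}+4p)}\rceil$ and
$$S=\sum_{N\le i\le\rho N}\theta_i^2,\qquad\hat S=\sum_{N\le i\le\rho N}(X_i^+/\kappa_i)^2 .$$
Self-similarity gives $\varepsilon MN^{-2\beta}\le S\le\rho MN^{-2\beta}$. By the triangle inequality,
$$|\hat S^{1/2}-S^{1/2}|\le CN^pn^{-1/2}\chi,$$
where $\chi^2$ is chi-squared with at most $\rho N$ degrees of freedom. The right side exceeds $S^{1/2}/2$ only if $\chi^2\ge cnN^{-2\beta-2p}\ge c'N\sqrt n$. Hence $S/4\le\hat S\le9S/4$ outside an event of probability $e^{-c\sqrt n}$. In that case
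$$\tilde\beta=\frac{\log\big(\varepsilon M/(4\hat S)\big)}{2\log N}\in\Big[\beta-\frac{\log(9\rho/\varepsilon)}{2\log N},\ \beta\Big].$$

Let $\hat\beta$ be the largest point of the grid $(\beta_{\min}+\mathbb Z/\log n)\cap[\beta_{\min},\beta_{\max}]$ that does not exceed $\tilde\beta$, or $\beta_{\min}$ if there is none. On the event above, $\beta-K/\log n\le\hat\beta\le\beta$. In particular $\theta\in\Theta^{\hat\beta}(M)$.

For each grid point $b$, choose an estimator based on $X^-$ whose error over $\Theta^b(M)$ exceeds $2W_{n/2}(b,\delta)$ with probability at most $\delta$. Let $\hat\psi$ be the estimator for $b=\hat\beta$, and put $\hat r=2W_{n/2}(\hat\beta,\delta)$. The error bound follows because $X^-$ is independent of $\hat\beta$. The bound on $\hat r$ follows from Lemma 1(a) and (d). ∎

### 4.2 The credible sets

*Part (i).* Let $\hat I$ be the interval $\hat\psi\pm\hat r$ of Lemma 2 with $\delta=\eta^2/40$. Let $\hat B$ be the ball of Lemma 2 for the identity map into $\ell_2$, with $n^{-6}$ in place of $\delta$. Put
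$$\phi(X,\theta)=1\{\psi(\theta)\notin\hat I\}+n\,1\{\theta\notin\hat B\}.$$
Since $\eta\ge1/n$, we have $E_\theta\phi(X,\theta)\le2\delta$ for large $n$. Theorem 1 gives a prior with the stated coverage and with
$$E_{\theta_0}\int\phi\,d\Pi_n(\cdot\,|X)\le\gamma\eta/5 .$$

As in Corollary 1, $I_n\subset\hat I$ with probability at least $1-2\eta/5$. Lemma 2 and Lemma 1(c) bound the length of $\hat I$ outside an event of probability $2\delta$. This proves the bound on $|I_n|$.

Furthermore $E_{\theta_0}\Pi_n(\hat B^c\,|X)\le1/n$. With probability at least $1-2n^{-6}$, the ball $\hat B$ contains $\theta_0$ and has radius at most $Cn^{-\beta/(1+2\beta+2p)}$; see Section 4.3. This proves the contraction statement.

*Parts (ii) and (iii).* Let $\hat B_n$ be the ball of Lemma 2 for $\psi$ with $\delta=n^{-6}$, and put $\gamma_n=\gamma/(4n^2)$.

For (ii), apply Theorem 1 with $\phi=1\{\psi(\theta)\notin\hat B_n\}$ and $\eta=1/n$.

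For (iii), apply it to the observations for all $n\ge1$, with levels $1-\gamma_n$ and $\eta=\sum_n\gamma_n<\gamma/2$. Take $\phi_n=n^4\,1\{\psi(\theta)\notin\hat B_n\}$ for $n\ge n_0$ and $\phi_n=0$ otherwise. The expectations of the $\phi_n$ are at most $2n^{-2}$, so they are summable.

In both cases (1) gives the coverage statement, and (2) shows that the expected posterior mass outside $\hat B_n$ is at most $Cn^{-4}$. So this mass is below $\gamma_n$ with probability at least $1-C/n^2$.

Let $A$ be the diameter of $\psi(\Theta_s(M))$. On the last event, the posterior mean is within $\hat r+A\gamma_n$ of $\hat\psi$. The credible radius, at level $1-\gamma$ or $1-\gamma_n$, is then at most $2\hat r+A\gamma_n$. Lemma 2 and Lemma 1(b) complete the proof. ∎

### 4.3 The examples

For linear functionals and for $\theta\mapsto f_\theta$, splitting the sum at $N$ gives
$$\|\psi(\theta)-\psi(\theta')\|\le CN^{a}\|\theta-\theta'\|_2+CN^{-a'}$$
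on $\Theta^{\beta_{\min}}(M)$, for some $a,a'>0$. Optimizing over $N$ gives Hölder continuity. The nonlinear examples are Lipschitz functions of $\theta$ or of $f_\theta$ on bounded sets.

The upper bounds come from estimators that use $X_i/\kappa_i$ for $i\le N$. For the quadratic functional we use $\sum_{i\le N}(X_i^2-1/n)/\kappa_i^2$. Up to constants, the errors are as follows.

| Target | Bias | Stochastic error | $N$ |
|---|---|---|---|
| $\sum l_i\theta_i$ | $N^{-\beta-q}$ | $N^{p-q}n^{-1/2}$ | $n^{1/(2\beta+2p)}$ |
| $\Vert\theta\Vert_2^2$ | $N^{-2\beta}$ | $N^{2p+1/2}n^{-1}+n^{-1/2}(\sum_{i\le N}i^{2p-2\beta-1})^{1/2}$ | $n^{2/(1+4\beta+4p)}$ |
| $\theta$ | $N^{-\beta}$ | $N^{p+1/2}n^{-1/2}$ | $n^{1/(1+2\beta+2p)}$ |
| $f_\theta$ | $N^{1/2-\beta}$ | $N^{p+1/2}(\log n/n)^{1/2}$ | $(n/\log n)^{1/(2\beta+2p)}$ |

The first two stochastic errors are standard deviations. The last two hold with probability $1-n^{-6}$. For $\theta$ this is a chi-squared tail bound. For $f_\theta$ it is a union bound over $O(N)$ equispaced points, which control a trigonometric polynomial of degree $N$.

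The $\ell_2$ rate is minimax by [20, Proposition 3.7]. For the band, take $N$ as in the last row and consider
$$g_u(t)=cN^{-1/2-\beta}\sum_{k=N}^{2N-1}\cos\big(2\pi k(t-u/N)\big),\qquad u=0,\dots,N-1 .$$
For small $c$ their coefficient sequences lie in $\frac14\Theta^\beta(M)$. We have $g_u(u/N)=cN^{1/2-\beta}$ and $g_{u'}(u/N)=0$ for $u'\ne u$. The pairwise Kullback–Leibler divergences are at most $Cc^2\log N$. Fano's inequality gives the lower bound $N^{1/2-\beta}$, up to a constant.

This bound is unchanged by translation. If $\varepsilon\le2^{-3-2\beta}$, then
$$\Big\{\theta:\ \tfrac12\sqrt M\,i^{-1/2-\beta}\le|\theta_i|\le\sqrt M\,i^{-1/2-\beta}\ \ \forall i\Big\}\subset\Theta_s^\beta(M), \tag{3}$$
and the left side contains a translate of $\frac14\Theta^\beta(M)$. So the lower bound also holds over $\Theta_s^\beta(M)$.

## 5 Proof of Theorem 3

Fix $\xi\in(0,1)$. For a prior $\Pi$ and data $x$, let $d(\Pi,x)$ be the distance in the theorem and put $U(\Pi,x)=(d(\Pi,x)-\xi)_+\le2$. We first build, for each $\theta$, a prior that works near $\theta$. We then mix these priors.

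*Step 1: the limit experiment.* Let $h$ have prior $\lambda$, and let $z\sim N(h,1)$ given $h$. Write $\Phi$ for the standard normal law and $\lambda_z$ for the posterior law of $h-z$. Put
$$\ell(z)=\int e^{hz-h^2/2}\,d\lambda(h),\qquad u(z)=\big(d(\lambda_z,\Phi)-\xi\big)_+ .$$
The marginal law of $z$ is $\ell\,d\Phi$.

Take first $\lambda=N(0,\tau^2)$ with $\tau\ge1$. Then $\ell\ge(1+\tau^2)^{-1/2}\ge1/(2\tau)$, and
$$\lambda_z=N\Big(-\frac z{1+\tau^2},\ \frac{\tau^2}{1+\tau^2}\Big),\qquad d(\lambda_z,\Phi)\le\frac{|z|+1}{\tau^2}.$$
Therefore $\int u\ell\,d\Phi\le2P(|N(0,1+\tau^2)|>\xi\tau^2-1)=o(1/\tau)$. Fix $\tau$ such that this integral is below $\xi/\tau$.

If $\lambda$ is approximated weakly by finitely supported measures, then $\ell(z)$ and $u(z)$ converge for every $z$. By Scheffé's lemma we can thus replace $\lambda$ by a finitely supported prior with
$$\int u\ell\,d\Phi<\frac\xi\tau,\qquad\Phi\Big\{\ell\le\frac1{3\tau}\Big\}<\xi . \tag{4}$$

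*Step 2: local priors.* For $\theta\in\Theta$, let $S_\theta$ be the law of $\theta_{n,h}$ when $h\sim\lambda$. Let $M_\theta=\int P^n_{\theta_{n,h}}\,d\lambda(h)$ be the corresponding marginal law of the data.

Take any sequence of parameters $\theta=\theta^{(n)}\in\Theta$ and write $\Delta=\Delta_{n,\theta}$. By (E), $(\psi(\theta_{n,h})-\hat\psi_n)/\hat s_n=h-\Delta+o_P(1)$. Since $\lambda$ has finite support, under $P_\theta^n$ we get
$$\frac{dM_\theta}{dP^n_\theta}=\ell(\Delta)+o_P(1),\qquad U(S_\theta,X)=u(\Delta)+o_P(1).$$
By Le Cam's first and third lemmas [21, Chapter 6], $P^n_{\theta_{n,h}}$ is contiguous to $P^n_\theta$, and $\Delta\rightsquigarrow N(h,1)$ under it. As $u$ is bounded and continuous, $\int U(S_\theta,x)\,dM_\theta(x)\to\int u\ell\,d\Phi$.

The sequence was arbitrary. So by (4), for all large $n$ and all $\theta\in\Theta$,
$$\int U(S_\theta,x)\,dM_\theta(x)\le\frac\xi\tau,\qquad P^n_\theta\Big(\frac{dM_\theta}{dP^n_\theta}<\frac1{4\tau}\Big)\le\xi . \tag{5}$$

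*Step 3: mixing.* Fix such an $n$. Choose $\theta^1,\dots,\theta^r\in\Theta$ whose laws form a $\xi$-net in total variation, and abbreviate $S_i=S_{\theta^i}$ and $M_i=M_{\theta^i}$. For a probability vector $w$ put
$$v_i=\frac{w_i}2+\frac1{2r},\qquad\Pi_w=\sum_iv_iS_i,\qquad f(w,i)=\int U(\Pi_w,x)\,dM_i(x).$$
Because $v_i\ge1/(2r)$, dominated convergence shows that $f$ is continuous in $w$.

The posterior of $\Pi_w$ is the mixture of the posteriors of the $S_i$, with weights proportional to $v_i\,dM_i(x)$. For fixed $x$, the function $U$ is convex in the posterior. Hence, by (5),
$$\sum_iv_if(w,i)\le\sum_iv_i\int U(S_i,x)\,dM_i(x)\le\frac\xi\tau .$$
It follows that $\sum_iw_if(w,i)\le2\xi/\tau$ for every $w$. Lemma 3 gives a $w$ with $f(w,i)\le2\xi/\tau$ for all $i$.

The second part of (5) now yields
$$E_{\theta^i}U(\Pi_w,X)\le4\tau f(w,i)+2\xi\le10\xi .$$
Passing from the net to $\Theta$ gives $\sup_{\theta_0}E_{\theta_0}d(\Pi_w,X)\le13\xi$. Letting $\xi$ tend to zero slowly with $n$ proves the first claim. The second follows because weak convergence to $\Phi$ implies convergence of quantiles. ∎

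**The quadratic functional.** We verify (E) on $\Theta_s(M)$, with $\bar\Theta=\ell_2$ and $\beta_{\min}>p+1/4$. Put $N=\lfloor n^{1/(1+4p)}/\log n\rfloor$ and
$$V^2=\sum_{i\le N}\frac{\theta_i^2}{\kappa_i^2},\qquad\hat\psi_n=\sum_{i\le N}\frac{X_i^2-1/n}{\kappa_i^2},\qquad\hat s_n^2=\frac4n\sum_{i\le\log n}\frac{X_i^2}{\kappa_i^4}.$$
Uniformly in $\theta$, the quantity $V$ is bounded away from zero and infinity, and $\sqrt n\,\hat s_n=2V+o_P(1)$.

Define $\theta_{n,h}$ by adding $h\theta_i/(\kappa_i^2V\sqrt n)$ to the coordinates $i\le N$. The log likelihood ratio is exactly $hG-h^2/2$, where $G=\sum_{i\le N}\theta_iZ_i/(\kappa_iV)$ is standard normal. Moreover,
$$\hat\psi_n-\psi(\theta)=\frac{2VG}{\sqrt n}+O_P\Big(\frac{N^{2p+1/2}}n\Big)+O(N^{-2\beta_{\min}}),\qquad\psi(\theta_{n,h})-\psi(\theta)=\frac{2Vh}{\sqrt n}+O\Big(\frac{N^{2p}}n\Big).$$
All remainders are $o(n^{-1/2})$, which proves (E).

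## 6 Proof of Proposition 1

Let $\theta_i^*=\operatorname{sign}(l_i)\sqrt M\,i^{-1/2-\beta_{\min}}$ and $\theta^{(n)}=(1-n^{-1/2})\theta^*$. By (3), both belong to $\Theta_s(M)$ for $n\ge4$. The point $\theta^*$ is the unique maximizer of $L$ on this set.

If $\Pi\{\theta^*\}=0$, then $\Pi(L\theta\ge L\theta^*\,|X)=0$. So $L\theta^*$ is never covered.

Suppose instead that $\Pi\{\theta^*\}>0$. Realize the observations for all $n$ as running means of a single i.i.d. sequence. The parameter is almost surely a function of the whole sequence. By martingale convergence, $\Pi(\{\theta^*\}\,|X)\to1$ almost surely under $\theta^*$.

The laws under $\theta^{(n)}$ are contiguous to those under $\theta^*$, because $n\sum_i\kappa_i^2(\theta_i^{(n)}-\theta_i^*)^2$ is constant. So under $\theta^{(n)}$ we also have $I_n=\{L\theta^*\}$ with probability tending to one. This set does not contain $L\theta^{(n)}$. ∎

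## 7 Appendix

The first lemma is a form of Ky Fan's inequality [6].

**Lemma 3.** *Let $S$ be a compact metric space, and let $f:\mathcal P(S)\times S\to[0,\infty]$ be lower semicontinuous in its first argument. Suppose that $\int f(\mu,s)\,d\mu(s)\le c$ for every finitely supported $\mu$. Then some $\mu\in\mathcal P(S)$ satisfies $f(\mu,s)\le c$ for all $s\in S$.*

*Proof.* The sets $F_s=\{\mu:f(\mu,s)\le c\}$ are closed. By assumption, every finitely supported $\mu$ lies in $F_s$ for some $s$ in its support.

The Knaster–Kuratowski–Mazurkiewicz lemma [11] states that closed sets indexed by the vertices of a simplex have a common point, provided each face is covered by the sets belonging to its vertices. Apply it to the simplex of measures on any finite subset of $S$. This shows that the $F_s$ have the finite intersection property. Since $\mathcal P(S)$ is compact, they have a common point. ∎

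**Lemma 4.** *Let $X$ be a continuous observation, let $\Pi_0$ have full support, and put $\nu=\int P_\theta\,d\Pi_0(\theta)$. Then $P_\theta\ll\nu$ for all $\theta$. If $s\in(0,1)$ and $\mu_k\to\mu$, then along a subsequence the posteriors of $(1-s)\mu_k+s\Pi_0$ converge weakly, $\nu$-almost everywhere, to the posterior of $(1-s)\mu+s\Pi_0$.*

*Proof.* If $\nu(A)=0$, then $P_\theta(A)=0$ on a dense set of $\theta$, and hence for all $\theta$ by continuity. The densities $p_\theta=dP_\theta/d\nu$ define a continuous map from the compact space $\Theta$ into $L_1(\nu)$. They can therefore be chosen jointly measurable.

Let $g$ be a continuous function on $\Theta$. By a partition of unity, $\theta\mapsto g(\theta)p_\theta$ is a uniform limit of finite sums $\sum_i\chi_i(\theta)u_i$, with $\chi_i$ continuous and $u_i\in L_1(\nu)$. Hence $\int gp_\theta\,d\mu_k\to\int gp_\theta\,d\mu$ in $L_1(\nu)$.

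Pass to a subsequence along which this convergence holds almost everywhere, for all $g$ in a countable dense subset of $C(\Theta)$ containing the constant 1. The denominators in Bayes' formula are at least $s\int p_\theta\,d\Pi_0=s$. So the posterior expectations of all these $g$ converge almost everywhere, which gives weak convergence. ∎
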